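\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\Cov}{\mathop{\mathrm{Cov}}\nolimits}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{An invariance principle for exponentially small probabilities and the maximum of the $1/f^{\alpha}$-noise with $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an invariance principle for the probability that a sum of $n$ independent centered random vectors lies in a box. It holds on the logarithmic scale for probabilities down to $e^{-\eps n}$, with $\eps$ small, in dimension proportional to $n$. The covariance is arbitrary, a moment condition of order $p>2$ is assumed, and the box has to be recentered and slightly enlarged. We deduce the logarithmic asymptotics of the distribution function of the maximum of the $1/f^{\alpha}$-noise, uniformly from large constant levels up to the Gumbel range. Here $\alpha<1$, the spectrum is eventually monotone, and the coefficients are independent and standardized with bounded $p$-th moments. We also find the sharp exponent, for large $u$, in the number of sign vectors of discrepancy at most $u\sqrt n$ in Spencer's theorem.
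\end{abstract}

\section{Introduction and statement of the results}\label{sec:main}
A standard model of $1/f^{\alpha}$-noise is the random Fourier sum
\begin{equation}\label{eq:def_X}
X_n(t)=\sum_{k=1}^n \sqrt{R(k)}\,(U_k\sin (kt)+V_k\cos (kt)),\qquad t\in[-\pi,\pi],
\end{equation}
where $R$ varies regularly at $+\infty$ with index $-\alpha$. For $\alpha<1$ and Gaussian coefficients, Kabluchko~\cite{kabluchko} showed that its maximum is asymptotically Gumbel. This describes the law of the maximum in a shrinking window around $\sqrt{2\log n}$ standard deviations. We will describe it from that window all the way down to constant levels, where the probabilities are exponentially small in $n$, and we will not assume that the noise is Gaussian.

Put
$$
\sigma_n^2=\sum_{k=1}^nR(k),\qquad
\lambda_n(u)=\Big(\frac1{\sigma_n^2}\sum_{k=1}^nk^2R(k)\Big)^{1/2}e^{-u^2/2}.
$$
In the Gaussian case, $\lambda_n(u)$ is the mean number of upcrossings of the level $u\sigma_n$. By Karamata's theorem, $\lambda_n(u)\sim n\sqrt{(1-\alpha)/(3-\alpha)}\,e^{-u^2/2}$ as $n\to\infty$.

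\begin{theorem}\label{theo:noise}
Let $R:(0,\infty)\to[0,\infty)$ be eventually monotone and regularly varying with index $-\alpha$, where $\alpha<1$. Let $(U_k,V_k)$, $k\geq1$, be independent centered random vectors with identity covariance matrix, and suppose that $\sup_k\E[|U_k|^p+|V_k|^p]<\infty$ for some $p>2$. Then there are $c>0$ and $u_0>0$ such that, whenever $u_0\leq u\leq\sqrt{(2+c)\log n}$,
$$
\left|\,\log\P\Big[\frac1{\sigma_n}\sup_{t\in[-\pi,\pi]}X_n(t)\leq u\Big]+\lambda_n(u)\right|\leq e^{-cu^2}\lambda_n(u).
$$
\end{theorem}

\begin{example}
At the level $u=\sqrt{2\log n}+(\frac12\log\frac{1-\alpha}{3-\alpha}+z)/\sqrt{2\log n}$ the probability tends to $e^{-e^{-z}}$. This is the theorem of~\cite{kabluchko}, now for general coefficients. At the other end of the range, take $R=1$ and a large fixed $u$. For all large $n$, among the $4^n$ polynomials~\eqref{eq:def_X} with $U_k,V_k\in\{-1,1\}$, those which never exceed $u\sqrt n$ have proportion
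$$
\exp\Big(-\frac n{\sqrt3}\,e^{-u^2/2}\big(1+O(e^{-cu^2})\big)\Big).
$$
\end{example}

Theorem~\ref{theo:noise} rests on a general principle in which Fourier series play no role. Let $\|\cdot\|$ be the maximum norm on $\R^N$. A \textit{box} is a product of $N$ closed intervals, bounded or not. We write $K^{\eta}$ for the set of points within $\|\cdot\|$-distance $\eta$ of a box $K$.

\begin{theorem}\label{theo:inv}
Let $2<p\leq3$ and $B\geq1$. There are $c>0$ and $\eps_0>0$, depending only on $p$ and $B$, with the following property. Let $1/n\leq\eps\leq\eps_0$ and $N\leq n\eps^{-B}$. Let $S=\sum_{k=1}^nY_k$ and $S'=\sum_{k=1}^nY_k'$ be two sums of independent centered random vectors in $\R^N$ such that $\Cov Y_k=\Cov Y_k'$ for all $k$ and
\begin{equation}\label{eq:moment}
\sum_{k=1}^n\E\big[\|Y_k\|^p+\|Y_k'\|^p\big]\leq Bn^{1-p/2}.
\end{equation}
If $K$ is a box with $\P[S\in K]\geq e^{-\eps n}$ and $b=\E[S\mid S\in K]$, then
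$$
\P\big[S'+b\in K^{\eps^c}\big]\geq \P[S\in K]\,\exp(-\eps^{1+c}n).
$$
\end{theorem}

The parameter $\eps$ may stay fixed as $n\to\infty$, and no factor $\log n$ is lost. Either of the two sums may be Gaussian, so the theorem gives both upper and lower bounds. The recentering cannot be omitted, since already for $N=1$ the large deviations of a sum depend on the tails of the summands. In our applications it is removed by the symmetries of the Gaussian sum.

The second application is to discrepancy theory. Spencer's theorem~\cite{spencer} says that for every $A\in[-1,1]^{n\times n}$ there is $\chi\in\{-1,1\}^n$ with $\|A\chi\|\leq6\sqrt n$. We count such vectors when $6$ is replaced by a large number $u$. Let $\psi(u)$ be the probability that a standard Gaussian variable exceeds $u$ in absolute value.

\begin{theorem}\label{theo:count}
There are absolute constants $c>0$ and $u_0>0$ such that for every $A\in[-1,1]^{n\times n}$ and $u_0\leq u\leq\sqrt{2\log n}$,
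$$
\#\{\chi\in\{-1,1\}^n:\|A\chi\|\leq u\sqrt n\}\geq 2^n\exp\big(-(1+e^{-cu^2})\,n\psi(u)\big).
$$
If $A$ is a Hadamard matrix, this number is at most $2^n\exp(-(1-e^{-cu^2})\,n\psi(u))$.
\end{theorem}

\begin{remark}
The typical size of the maximum of a trigonometric polynomial with random signs was found by Salem and Zygmund~\cite{salem} and Hal\'asz~\cite{halasz}. Gaussian approximation of the probabilities of boxes in high dimension goes back to Chernozhukov, Chetverikov and Kato; see~\cite{cck}, and~\cite{aronow} for recent progress. The error in these theorems is additive and polynomial in $1/n$. Under suitable moment conditions this is enough for a Gumbel limit, but it says nothing about exponentially small probabilities. That sign vectors of low discrepancy are exponentially numerous was noticed already in~\cite{spencer}. Akbas and Sra~\cite{akbas} give the lower bound $2^ne^{-Cn/u^2}$, in the more general setting of sums of matrices. We know of no earlier determination of the sharp exponent $\psi(u)$.
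\end{remark}

\begin{remark}
For $0<\alpha<1$ the noise is long-range dependent. A stationary Gaussian process on the line with positive correlations of order $t^{\alpha-1}$ stays negative on $[0,n]$ with probability at least $\exp(-Cn^{1-\alpha}\log n)$; see~\cite{dembo}. The probability in Theorem~\ref{theo:noise} is far smaller for fixed $u$. The reason is that $X_n$ has zero average, so its low frequencies cannot push it down everywhere at once.
\end{remark}

\begin{remark}
For fixed $u$, Theorem~\ref{theo:noise} determines the exponential rate up to a factor $1+O(e^{-cu^2})$. We do not prove that the rate converges as $n\to\infty$, and we have not optimized $c$.
\end{remark}

In the proofs, $C$ and $c$ denote positive constants which depend only on the data of the theorem being proved and may differ between occurrences.

\section{Method of the proof}\label{sec:method}
Lindeberg's method replaces the summands one at a time in an expectation $\E F(S)$, where $F$ is a smoothed indicator of $K$. Its errors are additive. To make them relative, we follow the supremum $\sup_y\E F(S+y)$ instead. For a suitable $F$, the derivatives of any mixture of translates of $F$ are bounded by a multiple of the supremum of that mixture, however small this supremum is. We build $F$ from the soft maximum, a device used in~\cite{chatterjee,cck}.

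The price is an unknown shift $y$. An exponential tilt allows us to replace it by a random shift with mean zero. If $S'$ had a log-concave law, such a shift could be removed by Pr\'ekopa's theorem. We prove that sums of arbitrary small independent vectors obey an approximate form of that theorem. To this end we couple several measures coordinate by coordinate, as in Marton's work~\cite{marton}, and take each coordinate from one of them chosen at random. Mixing coordinates in this way is familiar from discrete Brunn--Minkowski and displacement convexity inequalities~\cite{ollivier,gozlan}.

Independent choices would produce an error containing the factor $\sqrt{\log N}$. We avoid it by balancing the choices, using repeated halving in the spirit of~\cite{lsv} and the following result.

\begin{theorem}[\cite{spencer}]\label{theo:spencer}
If $m\leq N$ and $d_1,\ldots,d_m\in[-1,1]^N$, then there are signs $\chi_k$ such that $\|\sum_k\chi_kd_k\|\leq C\sqrt{m\log(2N/m)}$, where $C$ is absolute.
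\end{theorem}

A second use of the approximate Pr\'ekopa theorem takes us from $F$ back to the indicator of a box. Once Theorem~\ref{theo:inv} is proved, Theorem~\ref{theo:noise} reduces to the Gaussian case, which we treat by comparison with a process of finite range.

\section{Facts about signs, Gaussian vectors and regular variation}\label{sec:facts}
We collect the standard results to be used. If $\chi$ is uniform on $\{-1,1\}^n$, $\mathcal A$ is a subset of the cube and $d_H$ is the Hamming distance, then~\cite[Prop.~2.1.1]{talagrand}
\begin{equation}\label{eq:hamming}
\P[\chi\in\mathcal A]\;\P[d_H(\chi,\mathcal A)\geq D]\leq e^{-D^2/n},\qquad D>0.
\end{equation}
For real $0<m\leq N$,
\begin{equation}\label{eq:lattice}
\#\{z\in\Z^N:\|z\|_1\leq m\}\leq\binom{2N+\lfloor m\rfloor}{\lfloor m\rfloor}\leq(3eN/m)^m.
\end{equation}
We need the following case of the Lov\'asz local lemma~\cite[Ch.~5]{alon}. Suppose that each of $M$ events has probability at most $x(1-x)^2$, where $0<x<1$, and is independent of the family of all the others except at most two. Then none of them occurs with probability at least $(1-x)^M$.

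Let $\Gamma$ be a centered Gaussian vector in $\R^N$. \v Sid\'ak's inequality~\cite{sidak} states that $\P[\|\Gamma\|\leq u]\geq\prod_j\P[|\Gamma_j|\leq u]$. By Pr\'ekopa's theorem~\cite{prekopa}, $y\mapsto\P[\Gamma+y\in K]$ is log-concave for every box $K$. Averaging $y$ over the relevant symmetries, we obtain
\begin{equation}\label{eq:anderson}
\P[\Gamma+y\in K]\leq\P[\Gamma\in K]
\end{equation}
in two cases. In the first, $K=-K$. In the second, $K$ and the law of $\Gamma$ are invariant under cyclic shifts of the coordinates, and $\sum_jy_j=0$.

Finally, let $R$ be as in Theorem~\ref{theo:noise}, put $\rho_k=R(k)/\sigma_n^2$, and fix $\beta$ with $\max(\alpha,0)<\beta<1$. Karamata's theorem and Potter's bound~\cite[\S1.5]{bingham} give, for large $n$,
\begin{equation}\label{eq:rho}
\rho_k\leq\frac Cn\Big(\frac nk\Big)^{\beta}\quad(1\leq k\leq n),\qquad\qquad \rho_k\geq\frac cn\quad(n/2<k\leq n).
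\end{equation}

\section{Proof of the invariance principle}\label{sec:inv}

\subsection{Balancing}
In this subsection $r>2$, $N\geq n$ and $0<\theta\leq1/2$. The constants depend only on $r$.

\begin{lemma}\label{lem:signs}
Let $d_1,\ldots,d_n\in\R^N$ and $V=(n^{r/2-1}\sum_k\|d_k\|^r)^{1/r}$. At least a proportion $e^{-\theta n}$ of all $\chi\in\{-1,1\}^n$ satisfy
$$
\Big\|\sum_k\chi_kd_k\Big\|\leq CV\sqrt{\log(N/(\theta n))}.
$$
\end{lemma}

\begin{proof}
We may assume $V=1$. Then $\sum_k\|d_k\|^2\leq1$, and the $i$-th largest norm is at most $n^{-1/2}(n/i)^{1/r}$. Take any subfamily of the $d_k$, order it by decreasing norm, split it into groups of sizes $1,2,4,\ldots$, and apply Theorem~\ref{theo:spencer} to each group. This shows that every subfamily has a signed sum of norm at most
\begin{equation}\label{eq:subfamily}
C\sum_{i\geq0:\,2^i\leq n}(2^i/n)^{1/2-1/r}\sqrt{\log(2N/2^i)}\leq C\sqrt{\log(2N/n)}.
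\end{equation}

Put $\omega=(\theta n/N)^{A}$, where $A$ is a large absolute constant, and $t=2\sqrt{\log(1/\omega)}$. Let $\chi$ be uniform, let $W(\chi)=\sum_k\chi_kd_k$, and let $z(\chi)\in\Z^N$ be obtained by rounding each coordinate of $W(\chi)/(2t)$ to a nearest integer. By Hoeffding's inequality and $N/n\leq1/\omega$,
$$
\E\|z(\chi)\|_1\leq2N\sum_{i\geq1}e^{-(2i-1)^2t^2/2}\leq3\omega n.
$$
If $6\omega n<1$, then $\P[\|W\|\leq t]\geq1-3\omega n\geq e^{-\theta n}$, and we are done.

Otherwise, Markov's inequality and~\eqref{eq:lattice} show that $z(\cdot)$ is constant on a set $\mathcal A$ of probability at least $\frac12(2/\omega^2)^{-6\omega n}\geq e^{-H}$, where $H=\sqrt\omega\,n\geq1$. Put $D=\sqrt{3Hn}$. By~\eqref{eq:hamming}, at least half of the points $\chi\in\mathcal A$ are within distance $D$ of some $\chi'\in-\mathcal A$. For such a pair,
$$
\Big\|\sum_{k:\,\chi_k=\chi_k'}\chi_kd_k\Big\|=\frac12\|W(\chi)-W(-\chi')\|\leq t.
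$$
Choose the remaining signs according to~\eqref{eq:subfamily}. We obtain $\chi''$ within distance $D$ of $\chi$ such that $\|W(\chi'')\|\leq t+C\sqrt{\log(2N/n)}$. Each $\chi''$ arises from at most $(en/D)^D$ points $\chi$. Hence these $\chi''$ have proportion at least
$$
\tfrac12e^{-H}(en/D)^{-D}\geq\exp(-\omega^{1/5}n)\geq e^{-\theta n},
$$
provided $A$ is large enough.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $Q=\bigotimes_{k=1}^nQ_k$ be a product probability measure. Let $D_k$ be a centered $\R^N$-valued function of the $k$-th coordinate, and let $V=(n^{r/2-1}\sum_k\E_Q\|D_k\|^r)^{1/r}<\infty$. There is a probability measure $\widetilde Q\leq e^{\theta n}Q$ with the same marginals $Q_k$ such that
$$
\E_{\widetilde Q}\Big\|\sum_kD_k\Big\|\leq CV\sqrt{\log(N/(\theta n))}.
$$
\end{lemma}

\begin{proof}
Fix $m$ with $2^m\geq N$. Independently for each $k$, draw $2^m$ independent samples from $Q_k$ and enter them into a knockout tournament with a fixed bracket. Let $\Sigma_i$ be the sum over $k$ of the averages of $D_k$ over the survivors, at the moment when $2^i$ samples survive for each $k$. Then
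$$
\E\|\Sigma_m\|^2\leq N2^{-m}\sum_k\E_Q\|D_k\|^2\leq V^2.
$$

The round leading from $\Sigma_{i+1}$ to $\Sigma_i$ consists of $2^in$ matches. A match between samples $\omega,\omega'$ of $Q_k$ adds $\pm d$ to the sum, where $d=2^{-i-1}(D_k(\omega)-D_k(\omega'))$ and the sign tells who wins. Apply Lemma~\ref{lem:signs} to these $2^in$ vectors, padded with zeros to dimension $2^iN$, with $2^{-2i-1}\theta$ in place of $\theta$. Choose the outcome of the round uniformly among all sign vectors satisfying the bound of that lemma.

This set of sign vectors is symmetric. So each single match is fair given the past, and by induction each survivor in the $k$-th tournament has law $Q_k$. Therefore $\E\sum\|d\|^r\leq2^{i(1-r)}\sum_k\E_Q\|D_k\|^r$, the first sum being over the matches of the round. It follows that
$$
\E\|\Sigma_i-\Sigma_{i+1}\|\leq C\,2^{-i/2}V\sqrt{\log(2^{2i+1}N/(\theta n))}.
$$
Let $\widetilde Q$ be the joint law of the $n$ winners. Summing over $i$ gives the required bound for $\E\|\Sigma_0\|$. Given the samples, the law of all outcomes is at most $\prod_i\exp(2^{-i-1}\theta n)\leq e^{\theta n}$ times the uniform law. With uniform outcomes the winners would have law $Q$. Hence $\widetilde Q\leq e^{\theta n}Q$.
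\end{proof}

The construction is explicit and measurable in the data, so the lemma can be applied conditionally.

\subsection{Approximate log-concavity}
For the rest of Section~\ref{sec:inv} we are in the setting of Theorem~\ref{theo:inv}, with $\eps_0$ sufficiently small. Adding zero coordinates, we may assume $N\geq n$. Put
$$
r=\frac{p+2}2,\qquad \gamma=\frac14\Big(\frac1r-\frac1p\Big),\qquad \eta=\eps^{\gamma(p-2)/12},\qquad \Lambda=\eps n\geq1.
$$
We always use Lemma~\ref{lem:balance} with $\theta=\eps^2$, so that $\log(N/(\theta n))\leq C\log(1/\eps)$.

\begin{lemma}\label{lem:prekopa}
Let $W=\sum_{k=1}^nZ_k$, where the $Z_k$ are independent and $\|Z_k\|\leq t_k$ for constants $t_k$ with $\sum_kt_k^p\leq2^pB\eps^{-\gamma p}n^{1-p/2}$. Let $\Phi:\R^N\to[0,\infty]$ be convex and lower semicontinuous, and put
$$
f(y)=\log\E e^{-\Phi(W+y)},\qquad \Phi_\eta(x)=\min_{\|v\|\leq\eta}\Phi(x+v).
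$$
Suppose that $0=\sum_i\pi_iy_i$ is a finite convex combination with positive weights, and that $\bar f:=\sum_i\pi_if(y_i)\geq-2\Lambda$. Then
$$
\log\E e^{-\Phi_\eta(W)}\geq\bar f-\Lambda\sqrt\eta.
$$
\end{lemma}

\begin{proof}
Let $\nu=\bigotimes_k\nu_k$ be the law of $(Z_1,\ldots,Z_n)$, and write $W(x)=\sum_kx_k$. Let $\mu_i$ be the probability measure with density $\exp(-\Phi(W+y_i)-f(y_i))$ with respect to $\nu$. Let $H_i$ be its relative entropy and $H=\sum_i\pi_iH_i$. Then
\begin{equation}\label{eq:gibbs}
H+\sum_i\pi_i\int\Phi(W+y_i)\,d\mu_i=-\bar f,\qquad\text{so that}\quad H\leq2\Lambda.
\end{equation}

We construct $x^*\sim\nu$ and all $x^i\sim\mu_i$ together, one coordinate at a time. Given all coordinates before $k$, let $p_k^i$ be the $\nu_k$-density of the conditional law of the $k$-th coordinate under $\mu_i$, given $x^i_1,\ldots,x^i_{k-1}$. Draw $x_k^*\sim\nu_k$, and draw each $x_k^i\sim p_k^i\nu_k$ maximally coupled with $x^*_k$. The chain rule gives $H_i=\sum_k\E\int p_k^i\log p_k^i\,d\nu_k$. By the inequalities of Pinsker and Cauchy--Schwarz, the numbers $q_k=\sum_i\pi_i\P[x_k^i\neq x_k^*]$ satisfy
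$$
\sum_kq_k\leq\sqrt{nH/2}\leq\sqrt\eps\,n.
$$

Denote the whole array by $\mathcal X$. Let $i_1,\ldots,i_n$ be independent indices with law $\pi$, independent of $\mathcal X$, and put
$$
z_k=x_k^{i_k},\qquad D_k=z_k-\sum_i\pi_ix_k^i.
$$
Given $\mathcal X$, the $D_k$ are independent and centered. Since $D_k$ is the conditionally centered version of $z_k-x_k^*$, we have $\E\|D_k\|^r\leq Ct_k^rq_k$. By H\"older's inequality and $q_k\leq1$,
$$
n^{r/2-1}\sum_k\E\|D_k\|^r\leq Cn^{r/2-1}\Big(\sum_kt_k^p\Big)^{r/p}\Big(\sum_kq_k\Big)^{1-r/p}\leq C\eps^{\gamma r}.
$$
Apply Lemma~\ref{lem:balance} to the indices, conditionally on $\mathcal X$. We obtain a measure $\widetilde\P\leq e^{\eps^2n}\P$ under which each pair $(\mathcal X,i_k)$ keeps its law and $\widetilde\E\|\sum_kD_k\|\leq\eta^2$. Now
$$
W(z)=\sum_i\pi_i\big(W(x^i)+y_i\big)+\sum_kD_k.
$$
By convexity and Markov's inequality,
\begin{equation}\label{eq:good}
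\widetilde\P\Big[\Phi_\eta(W(z))\leq\sum_i\pi_i\Phi(W(x^i)+y_i)\Big]\geq1-\eta.
\end{equation}

Next we bound the entropy of $z$. Under $\P$, given all coordinates and indices before $k$, the vector $z_k$ has $\nu_k$-density $\bar p_k=\sum_i\pi_ip_k^i$. Put $\mathcal L=\prod_k\bar p_k(z_k)$. Integrating successively over $k=n,\ldots,1$ gives $\E[g(z)/\mathcal L]\leq\int g\,d\nu$ for every measurable $g\geq0$. The variable $\bar p_k(z_k)$ is a function of $(\mathcal X,i_k)$, and so it has the same law under both measures. By the convexity of $s\log s$,
$$
\widetilde\E\log\mathcal L=\sum_k\E\int\bar p_k\log\bar p_k\,d\nu_k\leq H.
$$
All terms are integrable because $s\log s$ is bounded below. For $g$ bounded away from $0$ and $\infty$, Jensen's inequality now yields
\begin{equation}\label{eq:variational}
\widetilde\E\log g(z)\leq H+\log\widetilde\E[g(z)/\mathcal L]\leq H+\eps^2n+\log\int g\,d\nu.
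\end{equation}

Let $I=\int e^{-\Phi_\eta(W)}d\nu\leq1$. The law of $z$ under $\widetilde\P$ is absolutely continuous with respect to $\nu$, so~\eqref{eq:good} implies $I>0$. Take $g=e^{-\Phi_\eta(W)}+\eta I$. By~\eqref{eq:gibbs} and~\eqref{eq:good}, the left-hand side of~\eqref{eq:variational} is at least $H+\bar f+\eta\log(\eta I)$. Thus
$$
(1-\eta)\log I\geq\bar f-\eps^2n-\eta-\eta\log(1/\eta).
$$
Since $\bar f\geq-2\Lambda$ and $\Lambda\geq1$, the lemma follows.
\end{proof}

\subsection{A replacement step with relative error}
Let $K_0=K-b$ have sides $[l_j,u_j]$. For a probability vector $(w_j)_{j\leq N}$, to be chosen later, define the convex function
\begin{equation}\label{eq:Phi}
\Phi(x)=\Lambda\log\Big(1+\eps\sum_{j=1}^Nw_j\big(e^{(x_j-u_j)/\eta^2}+e^{(l_j-x_j)/\eta^2}\big)\Big).
\end{equation}
Terms with an infinite endpoint are omitted. Write $\partial_a$ for the derivative along the vector $a$, and put $\tau=\sqrt\Lambda/\eta^2$. The derivatives of $\Phi/\Lambda$ along $a$ are cumulants of a random variable bounded by $\|a\|/\eta^2$. As $\Lambda\geq1$, this gives
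\begin{equation}\label{eq:Phi_der}
0\leq\partial_a^2\Phi\leq\tau^2\|a\|^2,\qquad|\partial_a^3\Phi|\leq2\tau^3\|a\|^3.
\end{equation}

\begin{lemma}\label{lem:step}
Let $h\in\R^N$ be such that $F(x)=e^{\langle h,x\rangle-\Phi(x)}$ is bounded. Let $G(y)=\int F(y+x)\,m(dx)$, where $m$ is a finite nonzero positive measure. Let $Y,Z,D$ be centered random vectors with $\Cov Y=\Cov Z+\Cov D$, and suppose that $\Delta=\tau^p\E[\|Y\|^p+\|Z\|^p]$ is finite. Then
$$
\sup_y\E\log G(y+Z)\geq\log\sup_y\E G(y+Y)-C\Delta-C\tau^2\E\|D\|^2,
$$
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Normalize $m$ so that $\sup G=1$. By~\eqref{eq:Phi_der}, the function $F$ satisfies
\begin{equation}\label{eq:semiconvex}
\log F(y+a)\geq\log F(y)+\partial_a\log F(y)-\tfrac12\tau^2\|a\|^2.
\end{equation}
By Jensen's inequality, \eqref{eq:semiconvex} also holds for $G$. If $\tau\|a\|=1$, then~\eqref{eq:Phi_der} and~\eqref{eq:semiconvex} give, for $i=1,2,3$,
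$$
|\partial_a^iF(y)|\leq C\big(1+|\partial_a\log F(y)|\big)^3F(y)\leq C\big(F(y+a)+F(y-a)\big).
$$
Integrating against $m$ and rescaling $a$, we obtain the key estimate
\begin{equation}\label{eq:bernstein}
|\partial_a^iG|\leq C\tau^i\|a\|^i,\qquad a\in\R^N,\quad i=1,2,3.
\end{equation}

Put $\kappa=\Delta^{2/p}$. By~\eqref{eq:semiconvex} for $G$,
$$
\sup_y\E\log G(y+Z)\geq-\kappa/2,\qquad e^{-\kappa/2}\leq\sup_y\E G(y+Y)\leq1.
$$
This proves the lemma unless $\Delta$ is positive and smaller than a small constant, which we now assume. It suffices to consider points $y$ with $\E G(y+Y)\geq1-\kappa$. At such a point, Taylor's formula and~\eqref{eq:bernstein} give $G(y)\geq1-C\kappa\geq3/4$. Since $1-G$ is nonnegative,
$$
(\partial_aG(y))^2\leq2(1-G(y))\sup|\partial_a^2G|\leq C\kappa\tau^2\|a\|^2.
$$
We claim that, for all $a$,
$$
\log G(y+a)\geq\log G(y)+\frac{\partial_aG(y)+\frac12\partial_a^2G(y)}{G(y)}-C\kappa\tau^2\|a\|^2-C\tau^p\|a\|^p.
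$$
If $\tau\|a\|$ is below a small constant, then $G\geq1/2$ between $y$ and $y+a$, and the claim is Taylor's formula for $\log G$. Otherwise it follows from~\eqref{eq:semiconvex} and~\eqref{eq:bernstein}.

Set $a=Z$ and take expectations. The two error terms contribute at most $C(\kappa^2+\Delta)\leq C\Delta$. By the covariance identity, \eqref{eq:bernstein} and Taylor's formula,
$$
\tfrac12\E\,\partial_Z^2G(y)\geq\E G(y+Y)-G(y)-C\Delta-C\tau^2\E\|D\|^2.
$$
To finish, use $\log s+(s'-s)/s\geq\log s'$ with $s=G(y)$ and $s'=\E G(y+Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:inv}}
Write $P_0=\P[S\in K]\geq e^{-\Lambda}$.

\smallskip\noindent\textit{Step 1: bounded summands.}
Put $s_k=(\E\|Y_k'\|^p)^{1/p}$ and $L=\eps^{-\gamma}$. We may represent $Y_k'$ as $Y_k^\circ+I_k(Y_k^\bullet-Y_k^\circ)$, where all the variables are independent, $I_k$ is Bernoulli with mean $\P[\|Y_k'\|>Ls_k]$, and $Y_k^\circ$, $Y_k^\bullet$ have the laws of $Y_k'$ conditioned on $\|Y_k'\|\leq Ls_k$ and on $\|Y_k'\|>Ls_k$, respectively. If the last event is null, put $Y_k^\bullet=0$. Define
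$$
Z_k=\E[Y_k'\mid Y_k^\circ]=\P[I_k=0]\,(Y_k^\circ-\E Y_k^\circ),\qquad D_k=Y_k'-Z_k,\qquad W=\sum_kZ_k.
$$
Then $Z_k$ is centered, $\E\|Z_k\|^p\leq s_k^p$, and $\Cov Y_k=\Cov Z_k+\Cov D_k$. Also $\|Z_k\|\leq2Ls_k$, so Lemma~\ref{lem:prekopa} applies to $W$. Given $Y_k^\circ$, the vector $D_k$ is the centered version of $I_k(Y_k^\bullet-Y_k^\circ)$. Hence, for $q\in\{2,r\}$, almost surely
\begin{equation}\label{eq:remainder}
\sum_k\E\big[\|D_k\|^q\mid Y_k^\circ\big]\leq4^q\sum_k\E\big[\|Y_k'\|^q;\,\|Y_k'\|>Ls_k\big]\leq CL^{q-p}n^{1-q/2}.
\end{equation}

\smallskip\noindent\textit{Step 2: the smoothed box.}
We show that the function~\eqref{eq:Phi} satisfies, for every choice of the weights $w_j$,
\begin{equation}\label{eq:soft}
\E e^{-\Phi_\eta(W)}\geq P_0\,e^{-2\Lambda\sqrt\eta}.
\end{equation}
The function $f(y)=\log\E e^{-\Phi(W+y)}$ is finite and nonpositive. Let $\hat f(y)$ be the supremum of $\sum_i\pi_if(y_i)$ over all finite convex combinations $y=\sum_i\pi_iy_i$. Being finite and concave, $\hat f$ has a supergradient $-h$ at $0$. Thus
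\begin{equation}\label{eq:supergradient}
f(y)+\langle h,y\rangle\leq\hat f(0),\qquad y\in\R^N.
\end{equation}
Jensen's inequality and~\eqref{eq:Phi_der} give $f(y)\geq-\Phi(y)-\frac12\tau^2\E\|W\|^2$. Hence $F(x)=e^{\langle h,x\rangle-\Phi(x)}$ is bounded.

Take the $Y_k$ independent of the $Z_k$. Write $W_k=Z_1+\dots+Z_k$ and define
$$
M_k=\sup_y\E\big[e^{-\langle h,W_k\rangle}F(y+W_k+Y_{k+1}+\dots+Y_n)\big],\qquad0\leq k\leq n.
$$
By~\eqref{eq:supergradient}, $\log M_n\leq\hat f(0)$. On $K_0$ we have $\Phi\leq2\eps\Lambda$. Taking $y=-b$ and using Jensen's inequality together with the definition of $b$, we get
$$
M_0\geq e^{-2\eps\Lambda}\,\E\big[e^{\langle h,S-b\rangle};\,S\in K\big]\geq e^{-2\eps\Lambda}P_0.
$$
Since $W_{k-1}$ is bounded, Lemma~\ref{lem:step} applies to
$$
G(y)=\E\big[e^{-\langle h,W_{k-1}\rangle}F(y+W_{k-1}+Y_{k+1}+\dots+Y_n)\big].
$$
We have $M_{k-1}=\sup_y\E G(y+Y_k)$. As $Z_k$ is centered, Jensen's inequality gives
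$$
\log M_k=\sup_y\log\E\big[e^{-\langle h,Z_k\rangle}G(y+Z_k)\big]\geq\sup_y\E\log G(y+Z_k).
$$
Sum the estimates of Lemma~\ref{lem:step} over $k$. By~\eqref{eq:moment} and~\eqref{eq:remainder},
\begin{align*}
\log M_0-\log M_n&\leq C\tau^pn^{1-p/2}+C\tau^2L^{2-p}\\
&=C\Lambda\big(\eps^{(p-2)/2}\eta^{-2p}+\eta^8\big)\leq\Lambda\eta.
\end{align*}
It follows that $\hat f(0)>\log P_0-\Lambda\sqrt\eta$. Lemma~\ref{lem:prekopa} now yields~\eqref{eq:soft}.

\smallskip\noindent\textit{Step 3: removal of the smoothing.}
Let
$$
\mathcal Z=\big\{z\in\R^N:\ \P[W-z\in K_0^{2\eta}]\geq P_0\,e^{-3\Lambda\sqrt\eta}\big\}.
$$
We claim that for every $a\in\R^N$ with $\|a\|_1=1$ there is $z\in\mathcal Z$ with $\langle a,z\rangle\leq\eta$.

Choose $w_j=\frac12(1/N+|a_j|)$. Let $e_j(x)$ be the distance from $x_j$ to the $j$-th side of $K_0^\eta$, and put $T(x)=\sum_jw_j\exp(e_j(x)/\eta^2)$. From~\eqref{eq:Phi} we see that $\Phi_\eta\geq\Lambda\log(\eps T)$. Since also $\Phi_\eta\geq0$, the estimate~\eqref{eq:soft} gives
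\begin{equation}\label{eq:T}
\P[T(W)\leq\eps^{-4}]\geq P_0e^{-2\Lambda\sqrt\eta}-\eps^{3\Lambda}\geq(1-\eps^2)P_0e^{-2\Lambda\sqrt\eta}.
\end{equation}
To each $x$ assign $z(x)\in\eta\Z^N$ with $|z_j(x)|=\eta\lfloor e_j(x)/\eta\rfloor$, the signs being chosen so that $x-z(x)\in K_0^{2\eta}$. If $T(x)\leq\eps^{-4}$, then
$$
\frac{\|z(x)\|_1}{\eta}=\sum_{i\geq1}\#\{j:e_j(x)\geq i\eta\}\leq2N\eps^{-4}\sum_{i\geq1}e^{-i/\eta}\leq\eps^2n,
$$
and, by Jensen's inequality,
$$
\langle a,z(x)\rangle\leq\sum_j|a_j|e_j(x)\leq\eta^2\log(2\eps^{-4})\leq\eta.
$$
By~\eqref{eq:lattice}, on the event in~\eqref{eq:T} the vector $z(W)$ takes at most $\exp(C\eps^2n\log(1/\eps))$ values. The most likely of them belongs to $\mathcal Z$. This proves the claim.

By the separation theorem, the convex hull of $\mathcal Z$ contains a point $\bar z=\sum_i\pi_iz_i$ with $\|\bar z\|<2\eta$. Apply Lemma~\ref{lem:prekopa} with $y_i=\bar z-z_i$ to the function which equals $0$ on $K_0^{2\eta}+\bar z$ and $+\infty$ elsewhere. We obtain
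$$
\P[W\in K_0^{5\eta}]\geq\P[W\in K_0^{3\eta}+\bar z]\geq P_0\,e^{-4\Lambda\sqrt\eta}.
$$

\smallskip\noindent\textit{Step 4: return to $S'$.}
Condition on all the $Y_k^\circ$, which determine $W$. Then $S'-W=\sum_kD_k$ is a sum of independent centered vectors. By~\eqref{eq:remainder}, Lemma~\ref{lem:balance} applies with $V\leq CL^{1-p/r}\leq C\eps^{\gamma(p-2)/5}$, and its bound is at most $\eta^2$. So the conditional probability that $\|S'-W\|\leq\eta$ is at least $(1-\eta)e^{-\eps^2n}$. Therefore
$$
\P[S'+b\in K^{6\eta}]\geq P_0\,e^{-5\Lambda\sqrt\eta}.
$$
This proves Theorem~\ref{theo:inv} with $c=\gamma(p-2)/30$.\qed

\section{Proof of the result on the $1/f^{\alpha}$-noise}\label{sec:noise}
Let $\Gamma(t)$ denote the process $X_n(t)/\sigma_n$ with independent standard Gaussian coefficients. It is stationary with unit variance. We write $\lambda=\lambda_n$.

\subsection{The Gaussian noise on a short arc}

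\begin{lemma}\label{lem:arc}
There is $c_1>0$ such that, for all large $u$ and $n$ and all $1\leq T\leq\min(n,e^{c_1u^2})$,
$$
\P\Big[\sup_{t\in[0,T/n]}\Gamma(t)>u\Big]=\big(1+O(1/T)\big)\frac T{2\pi n}\lambda(u).
$$
\end{lemma}

\begin{proof}
Put $g(s)=\Gamma(s/n)$. All derivatives of $g$ have variance at most $1$. Gaussian concentration on unit intervals shows that, outside an event of probability $CTe^{-2u^2}$,
\begin{equation}\label{eq:derivatives}
|g'|\leq3u\quad\text{and}\quad|g'''|\leq3u\qquad\text{on }[0,T].
\end{equation}
By~\eqref{eq:rho}, $m_2:=\Var g'(0)\geq m_0$ for a constant $m_0>0$. Put $a=m_0/12$. By~\eqref{eq:rho} and the formula for the Dirichlet kernel,
\begin{equation}\label{eq:correlation}
1-\E[g(0)g(s)]\geq\frac cn\sum_{n/2<k\leq n}\Big(1-\cos\frac{ks}n\Big)\geq c,\qquad a/2\leq s\leq n.
\end{equation}
Let $\mathcal N(v)$ be the number of $s\in(0,T)$ with $g(s)=v$ and $g'(s)>0$. Rice's formula~\cite[Ch.~7]{leadbetter} states that
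$$
\E\mathcal N(v)=\frac{T\sqrt{m_2}}{2\pi}e^{-v^2/2}=\frac T{2\pi n}\lambda(v).
$$
The probability in the lemma is at most $\P[g(0)>u]+\E\mathcal N(u)$. This gives the upper bound.

For the lower bound, let $\mathcal B$ be the event that $\mathcal N(v)\geq2$ for some $v\in[u,u+1]$. Fix a $(1/u)$-net of $[0,T]$ with at most $2Tu$ points. Suppose that~\eqref{eq:derivatives} holds and that $s_1<s_2$ are upcrossings of one such level $v$.

If $s_2-s_1>a$, there are net points $s,s'$ at distance at least $a/2$ with $g(s)+g(s')\geq2(u-3)$. For a fixed pair, \eqref{eq:correlation} bounds the probability of this by $\exp(-(u-3)^2/(2-c))$.

If $s_2-s_1\leq a$, we use that $g''$ vanishes somewhere between $s_1$ and $s_2$. At a net point $s$ nearest to $s_1$ we then have $g(s)\geq u-3$ and $|g''(s)|\leq3au+3$. Hence $g''(s)+m_2g(s)\geq m_0u/2$. The last variable is independent of $g(s)$ and has variance at most $1$.

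Summing over the net in both cases gives $\P[\mathcal B]\leq CT^2e^{-u^2/2-c_2u^2}$ with some $c_2\in(0,1)$. Now put $h=1/(uT)$. Since $\int\mathcal N(v)\,dv\leq\int_0^T|g'(s)|\,ds$,
\begin{align*}
h\,\P\Big[\sup_{[0,T]}g>u\Big]&\geq\E\Big[\int_u^{u+h}\mathcal N(v)\,dv;\ \mathcal B^c\Big]\\
&\geq h\,\E\mathcal N(u+h)-T\big(2u\,\P[\mathcal B]+e^{-2u^2}\big).
\end{align*}
Here $\E\mathcal N(u+h)=(1+O(1/T))\,\E\mathcal N(u)$. After division by $h$, the last term is at most $Cu^2T^4e^{-c_2u^2}e^{-u^2/2}$. This is $O(e^{-u^2/2})$ if we take $c_1=c_2/5$.
\end{proof}

\subsection{The Gaussian noise on the whole circle}
Assume $u_0\leq u\leq\sqrt{3\log n}$ with $u_0$ large, so that $n$ is large as well. Put
$$
\ell=\big\lceil e^{\min(c_1/3,\,1/100)\,u^2}\big\rceil,\qquad M=\lfloor n/\ell^2\rfloor,\qquad N=M\ell^3,\qquad\zeta=\ell^{-(1-\beta)/4}.
$$
Then $n\ell/2\leq N\leq n\ell$. We identify a function on the circle with the vector of its values at the points $2\pi j/N$, $j\in\Z/N\Z$. For a function of the form~\eqref{eq:def_X} these values sum to zero.

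\begin{lemma}\label{lem:gauss}
Let $|v-u|\leq1$, and let $K$ be $(-\infty,v]^N$ or $[-3u,v]^N$. Then
$$
\log\P[\Gamma\in K]=-\big(1+O(e^{-cu^2})\big)\lambda(v).
$$
\end{lemma}

\begin{proof}
The covariance of the vector $\Gamma$ at lag $j$ is $\sum_{k\in\Z/N\Z}s_ke^{2\pi ijk/N}$, where $s_{\pm k}=\rho_k/2$ for $1\leq k\leq n$ and $s_k=0$ otherwise. Multiply it by $\max(1-|j|/\ell^2,0)$, where $|j|\leq N/2$. The new spectral weights are $s^\circ=s*\varphi$, where the Fej\'er kernel $\varphi$ is a probability vector with
$$
\varphi_m\leq C\min\big(\ell/n,\ n/(\ell m^2)\big),\qquad|m|\leq N/2.
$$
The sequence $s$ consists of a bounded number of monotone pieces. By~\eqref{eq:rho}, any $m$ of its terms sum to at most $C(m/n)^{1-\beta}$. Telescoping on each piece gives $\sum_k|s_{k+m}-s_k|\leq C(|m|/n)^{1-\beta}$. Consequently,
$$
\sum_k|s_k-s_k^\circ|\leq C\ell^{\beta-1}=C\zeta^4,\qquad s_0^\circ\leq C\ell/n.
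$$

Let $\Gamma^\flat$, $E$, $E^\circ$ be independent stationary centered Gaussian vectors with spectral weights $\min(s,s^\circ)$, $(s-s^\circ)_+$, $(s^\circ-s)_+$. We may assume that $\Gamma=\Gamma^\flat+E$. The vector $\Gamma^\circ=\Gamma^\flat+E^\circ$ has unit variances, and its covariance vanishes at lags of at least $\ell^2$. The coordinates of $E$ sum to zero because $s_0=0$. A given coordinate of $E$ or $E^\circ$ exceeds $\zeta$ in absolute value with probability at most $2e^{-c/\zeta^2}\leq e^{-3u^2}$. By \v Sid\'ak's inequality,
\begin{equation}\label{eq:small}
\min\big(\P[\|E\|\leq\zeta],\,\P[\|E^\circ\|\leq\zeta]\big)\geq\exp(-Ne^{-2u^2})\geq\exp(-e^{-u^2}\lambda(v)).
\end{equation}
Divide the grid into $M$ blocks of $\ell^3$ consecutive points. Lemma~\ref{lem:arc} applies to the corresponding arcs, for which $T$ is of order $\ell^2$. Changing the level by $O(\zeta)$ changes $\lambda$ by a factor $1+O(e^{-cu^2})$.

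\smallskip\noindent\textit{Upper bound for $K=(-\infty,v]^N$.}
By~\eqref{eq:anderson} and independence,
$$
\P[\max\Gamma\leq v]\leq\P[\max\Gamma^\flat\leq v]\leq\frac{\P[\max\Gamma^\circ\leq v+\zeta]}{\P[\|E^\circ\|\leq\zeta]}.
$$
Remove the last $\ell^2$ points of each block. The restrictions of $\Gamma^\circ$ to the shortened blocks are independent. By~\eqref{eq:derivatives} and the bound on the coordinates of $E$ and $E^\circ$, the probability that $\Gamma^\circ$ exceeds $v+\zeta$ on a shortened block spanning an arc $J$ is at least
$$
\P\Big[\sup_{t\in J}\Gamma(t)>v+4\zeta\Big]-C\ell^3e^{-2u^2}\geq(1-Ce^{-cu^2})\frac{\lambda(v)}M.
$$
Multiplying over the blocks and using~\eqref{eq:small} gives the upper bound.

\smallskip\noindent\textit{Lower bound for $K=[-3u,v]^N$.}
Put $K_i=[-3u+i\zeta,\,v-i\zeta]^N$ for $i=1,2$. Then $\P[\Gamma\in K]\geq\P[\Gamma^\flat\in K_1]\,\P[\|E\|\leq\zeta]$. Let $\bar E$ be the average of the coordinates of $E^\circ$. It has variance $s_0^\circ$. Subtracting it from every coordinate of $E^\circ$ leaves a vector with zero sum, independent of $\Gamma^\flat$. So~\eqref{eq:anderson} gives
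\begin{equation}\label{eq:zero_mode}
\P[\Gamma^\flat\in K_1]\geq\P[\Gamma^\circ\in K_2]-\P[|\bar E|>\zeta]\geq\P[\Gamma^\circ\in K_2]-e^{-n/\ell^2}.
\end{equation}
The probability that $\Gamma^\circ$ violates the constraints of $K_2$ on a block spanning an arc $J$ is at most
$$
\P\Big[\sup_{t\in J}\Gamma(t)>v-4\zeta\Big]+C\ell^3e^{-2u^2}\leq(1+Ce^{-cu^2})\frac{\lambda(v)}M.
$$
Each block is independent of the family of blocks not adjacent to it, and $\lambda(v)/M\leq e^{-u^2/3}$. The local lemma yields
$$
\P[\Gamma^\circ\in K_2]\geq\exp\big(-(1+Ce^{-cu^2})\lambda(v)\big).
$$
Since $n\geq e^{u^2/3}$, we have $n/\ell^2\geq2\lambda(v)+u^2$ and $\lambda(v)\geq e^{-u^2/4}$. Hence the last term in~\eqref{eq:zero_mode} changes the logarithm by $O(e^{-u^2})=O(e^{-cu^2}\lambda(v))$. Together with~\eqref{eq:small} this gives the lower bound. The two boxes are nested, so both bounds hold for each of them.
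\end{proof}

\subsection{Proof of Theorem~\ref{theo:noise}}
Decrease $p$ so that $2<p\leq3$ and $\beta p<2$. On the grid, $X_n/\sigma_n$ and $\Gamma$ are sums of $n$ independent centered vectors with matching covariances. The $k$-th summand of $X_n/\sigma_n$ has norm at most $\sqrt{\rho_k}(|U_k|+|V_k|)$, and similarly for $\Gamma$. By~\eqref{eq:rho}, $\sum_k\rho_k^{p/2}\leq Cn^{1-p/2}$. Thus~\eqref{eq:moment} holds for some $B$.

Let $c_0$ be the exponent provided by Theorem~\ref{theo:inv}. Choose $\delta\in(0,1/4)$ so small that
\begin{equation}\label{eq:eps}
\eps:=e^{-(1/2-\delta)u^2}\qquad\text{satisfies}\qquad\eps^{1+c_0}\leq e^{-(1/2+\delta)u^2}.
\end{equation}
Let $u_0\leq u\leq\sqrt{(2+\delta)\log n}$. Then $1/n\leq\eps\leq\eps_0$ and $N\leq n/\eps$. Moreover, $2\lambda(u-1)\leq\eps n$ and $\eps^{1+c_0}n\leq Ce^{-\delta u^2}\lambda(u)$.

For the lower bound, apply Theorem~\ref{theo:inv} with $S=\Gamma$, $S'=X_n/\sigma_n$ and $K=[-3u,v]^N$, where $v=u-\eps^{c_0}-8\pi u/\ell$. Its hypothesis $\P[S\in K]\geq e^{-\eps n}$ holds by Lemma~\ref{lem:gauss}. The coordinates of $b$ are equal by stationarity and sum to zero, so $b=0$. Therefore
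$$
\log\P\big[X_n/\sigma_n\in K^{\eps^{c_0}}\big]\geq-(1+Ce^{-cu^2})\lambda(u).
$$
Every point of the circle is within $2\pi/(n\ell)$ of the grid. On the last event, Bernstein's inequality $\sup|X_n'|\leq n\sup|X_n|$ gives first $\sup|X_n|\leq4u\sigma_n$, and then $\sup X_n\leq u\sigma_n$.

For the upper bound, take $S=X_n/\sigma_n$, $S'=\Gamma$ and $K=(-\infty,u]^N$. The lower bound just proved shows that $\P[S\in K]\geq e^{-\eps n}$. The coordinates of $b$ again sum to zero. By Theorem~\ref{theo:inv}, \eqref{eq:anderson} and Lemma~\ref{lem:gauss},
\begin{align*}
\log\P[\sup X_n\leq u\sigma_n]&\leq\log\P\big[\Gamma+b\in K^{\eps^{c_0}}\big]+\eps^{1+c_0}n\\
&\leq\log\P\big[\Gamma\in K^{\eps^{c_0}}\big]+\eps^{1+c_0}n\leq-(1-Ce^{-cu^2})\lambda(u).
\end{align*}
Decreasing $c$ and increasing $u_0$ removes the constant $C$.\qed

\section{Proof of the counting result}\label{sec:count}
Let $\chi$ be uniform on $\{-1,1\}^n$ and let $\xi$ be a standard Gaussian vector in $\R^n$. Written as sums over the columns of $A$, the vectors $A\chi/\sqrt n$ and $A\xi/\sqrt n$ satisfy the assumptions of Theorem~\ref{theo:inv} with $N=n$ and $p=B=3$. Let $c_0$ be the corresponding exponent and choose $\eps$ as in~\eqref{eq:eps}. Then
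$$
\psi(u\pm\eps^{c_0})=(1+O(e^{-cu^2}))\psi(u),\qquad\eps^{1+c_0}\leq e^{-cu^2}\psi(u).
$$

Put $v=u-\eps^{c_0}$ and $K=[-v,v]^n$. The coordinates of $A\xi/\sqrt n$ have variance at most $1$. By \v Sid\'ak's inequality,
$$
\P[A\xi/\sqrt n\in K]\geq(1-\psi(v))^n\geq e^{-\eps n}.
$$
By symmetry $b=0$, and Theorem~\ref{theo:inv} gives
$$
\P[\|A\chi\|\leq u\sqrt n]\geq(1-\psi(v))^n\exp(-\eps^{1+c_0}n).
$$
This is the lower bound in Theorem~\ref{theo:count}. In particular, the probability on the left is at least $e^{-\eps n}$.

If $A$ is a Hadamard matrix, then $A\xi/\sqrt n$ is a standard Gaussian vector. Exchange the roles of the two sums, take $K=[-u,u]^n$, and remove the shift $b$ by~\eqref{eq:anderson}. We obtain
$$
\P[\|A\chi\|\leq u\sqrt n]\leq\big(1-\psi(u+\eps^{c_0})\big)^n\exp(\eps^{1+c_0}n),
$$
which is the upper bound.\qed

\end{document}
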